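# Online Make-to-Order Joint Replenishment with Unknown Delay Costs: Competitive Algorithms from a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko gave a 3-competitive algorithm for the online make-to-order joint replenishment problem (JRP). Its *simulation step* reads the future delay costs of the pending demands. Without that information the best ratio for $N$ item types is $\Theta(\sqrt N)$. We ask what happens when future delay costs are random and can only be sampled. They may be arbitrarily correlated, and the algorithm knows nothing about future arrivals. The benchmark is any policy that knows no more about these costs than their true conditional distribution, although it may know all arrivals in advance.

We give a randomized algorithm that is 3-competitive if the simulator is exact, and $3/(1-\eta)$-competitive if it errs by at most $\eta<1$ in total variation. The guarantee also holds against an adaptive online adversary that replaces the distribution at every order. Against this adversary the constant 3 is optimal. If each exact sample costs $c$ times the joint ordering cost, the optimal ratio against an oblivious adversary is $\Theta(1+\min\{(cN)^{1/3},\sqrt N\})$.

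## 1 Introduction

A make-to-order manufacturer faces two kinds of uncertainty: which demands will arrive, and how expensive it will be to keep the present ones waiting. Buchbinder et al. [5] argued that the first is hard to model, and left it to an adversary. The second is absent from their model, where each demand announces its entire delay cost function. In practice, the day on which a customer runs out of a part is seldom known. However, it concerns a customer who is already on the books, and it is reasonable to have a stochastic model for it.

This suggests a question about the central device of [5]. Before placing an order, their algorithm simulates the future of the pending demands, and adds the items that would soon cause another order. *Can this step work when the simulation produces only a possible future, rather than the real one?* We show that it can, with the same ratio of 3 against the best nonanticipatory policy. We also determine, up to constant factors, how much simulation is needed. To our knowledge the question has not been studied before.

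**The joint replenishment model.** Demands for $N$ item types arrive over time. An order costs a joint fee $K_0$, plus $K_i$ for each type $i$ it contains, and serves all pending demands of those types. A demand pays delay costs while it waits. The objective is the sum of the ordering and delay costs.

In the *clairvoyant* online model, delay functions are revealed on arrival. Here Buchbinder et al. [5] proved a deterministic upper bound of 3 and a lower bound of 2.64. Bienkowski et al. [4] raised the lower bound to 2.754, and showed that 2 is the optimal deterministic ratio when demands have only deadlines. In the *nonclairvoyant* model, only the delay incurred so far is visible. The optimal ratio is then $\Theta(\sqrt N)$, even with randomization [1, 9]. Dinitz, Fineman and Umboh [7] give each demand a predicted deadline, and obtain a ratio that grows polynomially with the number of inversions among the predictions.

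Mari et al. [15] and Lu, Ren and Liu [12] study the opposite division of uncertainty to ours, with Poisson arrivals and known delay functions. Our benchmark is the usual one in stochastic inventory theory [10, 11]. In online algorithms it was used for paging against a distribution by Lund, Phillips and Reingold [13]. Some such benchmark is necessary: against the hindsight optimum, the $\Omega(\sqrt N)$ bound survives even an exact simulator (see Section 4).

### 1.1 Our results and techniques

The model is defined in Section 2. We prove the following.

- **A simulator can replace clairvoyance.** With an exact simulator, our randomized algorithm is 3-competitive, and 2-competitive for deadlines. For an additional $\varepsilon$ in the ratio, it needs only $2N/\varepsilon$ samples per order in expectation. An error of $\eta<1$ in total variation divides these ratios by $1-\eta$ (Theorem 3.1).
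- **The constants are optimal when forecasts can be revised.** The same bounds hold against an adaptive online adversary whose forecast binds it only until the algorithm's next order. Against this adversary no randomized algorithm has a ratio below 3 for all $N$, or below 2 for deadlines (Theorem 4.1).
- **The price of simulation.** If an exact sample costs $cK_0$, the optimal ratio against an oblivious adversary is $\Theta(1+\min\{(cN)^{1/3},\sqrt N\})$ (Theorems 3.2 and 4.2). In particular, a constant ratio needs $\Omega(N)$ samples per order in the worst case.
- **Correlations matter.** An algorithm that receives only the exact distribution for each type separately has ratio $\Omega(N^{1/3})$ (Theorem 4.3). Thus one cannot simply run a clairvoyant algorithm on expected delay costs.

We do not determine the best constant against the oblivious adversary. The lower bound of 3 uses adaptivity and does not apply to the model of [5].

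In [5], the cost of ordering an item early is described as a loan against future dual budget, and the simulation stops when the loan reaches $K_0$. We change this step in two ways. We repeatedly restart the simulation on fresh samples as the order grows, and we stop at a *memoryless* random time. The real future then behaves like one more sample, the one that would have been drawn had we not stopped. Consequently the expected loan to each type equals the expected amount that this type would contribute to the next joint fee. The dual solution may be infeasible on individual realizations, but this identity makes it feasible in expectation.

Several ingredients have precedents. Letting delay pay first for the item and then for the joint fee comes from [5], and counter-based versions appear in [2, 16]. Choosing the number of scenarios according to a cost ratio is the idea of boosted sampling [8]. Probabilities inversely proportional to costs are used in [17], and randomized balancing of expected costs in [10, 11]. Our random order resembles the stable lotteries of [6]. The proof of Theorem 4.1 averages over several adversaries, as in [14].

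## 2 Preliminaries

Let $K_0>0$ and $K_1,\dots,K_N\ge0$. Ordering a set $S$ of types costs $C(S)=K_0+\sum_{i\in S}K_i$. The periods are $1,\dots,T$, and several orders may be placed in one period. A demand $d$ has a type $i(d)$ and an arrival period $a(d)$, with at most one demand per type and period. If $d$ is still pending after the orders of period $t$, it pays the *increment* $\Delta_{d,t}\in[0,\infty]$. An infinite increment is a deadline, so setting $\Delta_{d,T}=\infty$ forces every demand to be served. In a *deadline instance* all increments are $0$ or $\infty$.

At the start of period $t$, the algorithm sees the new demands and the period-$t$ increments of its pending demands. A *scenario* for period $t$ assigns values to the later increments of the demands that have already arrived. It contains no future arrivals. Each call to the *simulator* in period $t$ returns an independent scenario from a distribution $\mu_t$.

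**Adversaries.** An adversary generates the input and serves it with its own policy $\pi$, which the algorithm does not see. We use two kinds, following [3].

An *oblivious* adversary fixes a finite probability space with a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$. The arrivals, increments, orders of $\pi$ and distribution $\mu_t$ of period $t$ are $\mathcal F_t$-measurable. Let $\omega_t$ be the scenario that really occurs after period $t$, and let $\nu_t$ be its conditional distribution given $\mathcal F_t$. The whole arrival sequence may be $\mathcal F_1$-measurable, and hence known to $\pi$.

An *adaptive* adversary knows everything that happened before period $t$. It then chooses that period's arrivals and increments, its own orders, and distributions $\mu_t,\nu_t$. If the algorithm orders in period $t$, a scenario $\omega_t$ is afterwards drawn from $\nu_t$. The demands that arrived by period $t$ must follow $\omega_t$ up to and including the next period in which the algorithm orders.

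In both cases the simulator has *error at most $\eta$* if the total variation distance between $\mu_t$ and $\nu_t$ never exceeds $\eta$. It is *exact* if $\eta=0$. An algorithm is $\rho$-competitive if
$$\mathbb E[\mathrm{ALG}]\le\rho\,\mathbb E[\mathrm{cost}(\pi)]+\alpha$$
for every adversary, where $\alpha$ does not depend on the adversary or on $T$. Our upper bounds have $\alpha=0$. An oblivious adversary with a one-point probability space and an exact simulator gives the model of [5].

**The Dual Linear Program.** For a fixed realization, the dual program of [5] maximizes the total *budget* $Y=\sum_{d,t}y(d,t)$ subject to
$$0\le y(d,t)\le\Delta_{d,t}\qquad\text{for all } d \text{ and } t\ge a(d),\tag{2.1}$$
$$\sum_{d:\ i(d)\in S,\ a(d)\le r}\ \sum_{t\ge r}y(d,t)\le C(S)\qquad\text{for all } S \text{ and } r.\tag{2.2}$$

Write $\mathrm{cost}(\pi)=\mathrm{order}(\pi)+\mathrm{delay}(\pi)$. Let $Y^\pi$ be the sum of $y(d,t)$ over the pairs for which $\pi$ has served $d$ in period $t$ or earlier. For every other pair $\pi$ pays $\Delta_{d,t}$, so (2.1) gives
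$$Y\le\mathrm{delay}(\pi)+Y^\pi.\tag{2.3}$$
Constraint (2.2) would give $Y^\pi\le\mathrm{order}(\pi)$, which is weak duality. Our budgets satisfy (2.1) but may violate (2.2), and we will bound $Y^\pi$ in expectation.

## 3 The Online Algorithm

For intuition, suppose that there are only deadlines, that every type costs $K_0/m$, and that we are about to order. We draw a scenario and add the first type outside the order to reach a deadline in it. We then discard the scenario and repeat. Before each draw we stop with probability $1/(m+1)$.

At every stage, the first deadline outside the order is about to be revealed either by the simulator or by reality, and the simulator is $m$ times as likely to be the one. So, absent new arrivals, each type is $m$ times as likely to be added as to cause the next order. Adding it costs $K_0/m$, while the order it causes costs $K_0$. The two expected costs therefore balance for every type, whatever the correlations. The general algorithm keeps this balance for unequal costs and gradual delays.

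### 3.1 Algorithm Description

There are two parameters, $B\ge1$ and $m\ge2/B$. The main result uses $B=1$, and larger values serve to save samples. Type $i$ is *light* if $K_i<2K_0/(Bm)$, and *heavy* otherwise. Its *threshold* $\theta_i$ is $0$ if it is light and $K_i/2$ if it is heavy. The total cost $\Lambda$ of the light types satisfies
$$\Lambda\le 2NK_0/(Bm).\tag{3.1}$$

As in [5], we run a continuous clock $\tau$. Period $t$ corresponds to $(t,t+1]$, and orders issued in this interval are placed in period $t$. While $d$ is pending in this interval, $y(d,t)$ grows from zero at rate $\min\{\Delta_{d,t},K_0+K_{i(d)}\}$. Thus (2.1) holds.

Let $P_i$ be the total budget of the pending demands of type $i$. The algorithm places *joint* orders and *solo* orders. Let $W_i\ge P_i$ be the budget raised by type $i$ since the last joint order containing it, or since the start. The *surplus* of $i$ is $(W_i-\theta_i)^+$, and $i$ is *ripe* if $W_i\ge\theta_i$. Light types are always ripe.

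Suppose that at time $\sigma$ we hold a tentative order $O$ containing all ripe types, and a scenario $\omega$. For $i\notin O$ and $\tau\ge\sigma$, let $U_i(\tau)$ be $W_i$ plus the budget that the pending type-$i$ demands would raise during $(\sigma,\tau]$ under $\omega$ if they were never served. Put
$$V_i(\tau)=\min\{U_i(\tau),\ \theta_i+K_0\}.$$
Let $\tau^*$ be the first time at which $\sum_{i\notin O}(V_i(\tau)-\theta_i)^+=BK_0$, or $T+1$ if there is none. The *simulated surplus* is $s_i(O,\omega)=(V_i(\tau^*)-\theta_i)^+$ for $i\notin O$, and $0$ for $i\in O$. By construction,
$$0\le s_i(O,\omega)\le K_0,\qquad\sum_i s_i(O,\omega)\le BK_0.\tag{3.2}$$

> **Resampling algorithm.** At each time $\tau$:
>
> 1. If the total surplus equals $BK_0$, let $O$ be the set of ripe types and run the simulation step. Then place the joint order $O$ and reset $W_i$ to $0$ for all $i\in O$.
> 2. Otherwise, place a solo order $\{i\}$ for each $i$ with $P_i=\theta_i+K_0$. Do not reset $W_i$.
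>
> **Simulation step.** Repeat:
>
> - With probability $1/(m+1)$, stop.
> - Otherwise draw a fresh scenario $\omega$ and compute all $s_i=s_i(O,\omega)$. Independently add each $i\notin O$ to $O$ with probability
> $$\frac{s_i}{Bm\,(K_i-W_i)}.$$

A type outside $O$ is heavy and unripe, so $K_i-W_i>K_i/2\ge K_0/(Bm)$. By (3.2), the displayed probability is at most 1.

A type that receives a solo order has surplus at least $K_0$, and stays ripe until the next joint order. Hence an unripe type has $P_i=W_i$. For the same reason, when $B=1$ rule 1 always takes precedence and there are no solo orders.

### 3.2 Analysis

We first prove the balance between loans and surpluses. We then bound the algorithm's cost in terms of $Y$, and $Y$ in terms of the cost of $\pi$. Throughout, the simulator has error at most $\eta<1$, and either the adversary is oblivious or $B=1$.

Let the joint orders be $O_1,\dots,O_n$, issued at times $\sigma_1<\dots<\sigma_n$ in periods $t_1,\dots,t_n$. Counters at time $\sigma_j$ are read before the reset. Each joint order resets at least $BK_0$ of budget, so
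$$nBK_0\le Y.\tag{3.3}$$
The rates are capped, so $Y$ and $n$ are bounded for fixed $T$.

Define the *loan* $\ell_{ij}$ to be $K_i-W_i(\sigma_j)$ if the $j$th simulation step adds $i$, and $0$ otherwise. Let $s_{ij}=s_i(O_j,\omega_{t_j})$ be the simulated surplus under the real scenario.

Let $\mathcal H_j$ be the history when the $j$th simulation step begins. It includes the algorithm's earlier samples and coins, and the adversary's information and orders through period $t_j$. For either adversary, given $\mathcal H_j$, the scenario $\omega_{t_j}$ has distribution $\nu_{t_j}$ and is independent of the samples and coins of this step.

**Lemma 3.1.** *For every $j$ and every set $A$ of types determined by $\mathcal H_j$,*
$$\mathbb E\Big[\sum_i\ell_{ij}\,\Big|\,\mathcal H_j\Big]\le K_0,\qquad \mathbb E\Big[\sum_{i\in A}(s_{ij}-B\ell_{ij})\,\Big|\,\mathcal H_j\Big]\le\eta BK_0.$$

*Proof.* Condition on $\mathcal H_j$, and let $g_i(O)$ be the mean of $s_i(O,\omega)$ for $\omega\sim\mu_{t_j}$. Let $O^{(0)},O^{(1)},\dots$ be the tentative orders that the loop would produce if it never stopped. The number $J$ of draws is independent of this sequence, and $O_j=O^{(J)}$. Since $J$ is geometric, $\Pr[J>k]=m\Pr[J=k]$ for all $k\ge0$, and $\mathbb E[J]=m$.

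Draw $k+1$ takes place exactly when $J>k$. Given $O^{(k)}$, its expected loan to type $i$ is $g_i(O^{(k)})/(Bm)$. Hence
$$\mathbb E[\ell_{ij}]=\sum_{k\ge0}\Pr[J>k]\,\frac{\mathbb E[g_i(O^{(k)})]}{Bm}=\frac1B\sum_{k\ge0}\Pr[J=k]\,\mathbb E[g_i(O^{(k)})]=\frac{\mathbb E[g_i(O_j)]}{B}.\tag{3.4}$$
Summing over $i$ and using (3.2) proves the first claim.

For fixed $O$, the function $\sum_{i\in A}s_i(O,\cdot)$ takes values in $[0,BK_0]$. Its means under $\nu_{t_j}$ and $\mu_{t_j}$ therefore differ by at most $\eta BK_0$. As $\omega_{t_j}$ is independent of $O_j$,
$$\mathbb E\Big[\sum_{i\in A}s_{ij}\Big]\le\sum_{i\in A}\mathbb E[g_i(O_j)]+\eta BK_0.$$
Together with (3.4), this proves the second claim. ∎

**Lemma 3.2.** *The algorithm's delay cost is at most $Y$, and is zero on deadline instances. Its solo orders cost at most $2Y$. The expected cost of its joint orders is at most $\big(2+\frac{\Lambda}{BK_0}\big)\mathbb E[Y]$.*

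*Proof.* A type $i$ is served as soon as $P_i$ reaches $\theta_i+K_0\le K_i+K_0$. So a demand $d$ that is still pending after period $t$ has $\Delta_{d,t}<K_0+K_{i(d)}$ and $y(d,t)=\Delta_{d,t}$. This proves both claims about delay.

A solo order serves demands of total budget $\theta_i+K_0$. It costs $K_0+K_i\le2(\theta_i+K_0)$, because $K_i=2\theta_i$ for heavy types and $K_i<K_0$ for light ones. Different orders serve different demands, which gives the bound $2Y$.

Split $O_j$ into its ripe types $G$ and its added types $G'$. The budget reset by this order is
$$X_j=BK_0+\sum_{i\in G}\theta_i+\sum_{i\in G'}W_i(\sigma_j).$$
Its cost satisfies
$$C(O_j)\le K_0+\Lambda+2\sum_{i\in G}\theta_i+\sum_{i\in G'}\big(W_i(\sigma_j)+\ell_{ij}\big)\le2X_j+\Lambda+\Big(\sum_i\ell_{ij}-K_0\Big).$$
The last term has nonpositive conditional mean by Lemma 3.1. Now sum over $j$, using $\sum_jX_j\le Y$ and (3.3). ∎

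The simulation ignores future arrivals. The next lemma shows that this is safe.

**Lemma 3.3.** *Let $i\notin O_j$, and let $\sigma^+=\sigma_{j+1}$, or $T+1$ if $j=n$. The type-$i$ demands pending at $\sigma_j$ have total budget at most $\theta_i+s_{ij}$ at time $\sigma^+$.*

*Proof.* Until $\sigma^+$, the demands pending at $\sigma_j$ follow $\omega_{t_j}$. For the adaptive adversary this holds because there are no solo orders. Define $U_k$, $V_k$ and $\tau^*$ from $O_j$ and $\omega_{t_j}$. For $k\notin O_j$, let $b_k(\tau)$ be the actual budget at time $\tau$ of the type-$k$ demands that were pending at $\sigma_j$. We claim that
$$b_k(\tau)\le V_k(\tau)\le W_k(\tau)\qquad\text{for }\sigma_j\le\tau\le\sigma^+.$$
Type $k$ is unripe at $\sigma_j$, so all three quantities start equal. Up to the next solo order of $k$ we have $b_k=U_k\le P_k=W_k\le\theta_k+K_0$, and so $b_k=V_k$. After that order $b_k$ is constant, $V_k$ is nondecreasing, and $W_k\ge\theta_k+K_0\ge V_k$. This proves the claim.

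The actual total surplus is below $BK_0$ on $(\sigma_j,\sigma^+)$. By the claim so is the simulated total, and therefore $\tau^*\ge\sigma^+$. It follows that $b_i(\sigma^+)\le V_i(\tau^*)\le\theta_i+s_{ij}$. ∎

For each type $i$, cut $[1,T+1]$ into *cycles* at the joint orders that contain $i$. Consider a cycle from $\sigma$ to $\sigma'$. Joint order $j$ *belongs* to it if $\sigma_j\in(\sigma,\sigma']$. We regard an order of $\pi$ in period $r$ as placed at time $r$, and call the cycle *marked* if $\pi$ orders $i$ at a time in $[\sigma,\sigma')$.

Let $A_j$ be the set of types $i$ that are unripe at $\sigma_j$ and that $\pi$ has ordered in $[\sigma,\sigma_j)$. Here $\sigma$ is the start of the cycle of $i$ to which order $j$ belongs. An integer $r$ is less than $\sigma_j$ exactly when $r\le t_j$, so $A_j$ is determined by $\mathcal H_j$.

**Lemma 3.4.** *On every realization,*
$$Y^\pi\le B\cdot\mathrm{order}(\pi)+\sum_{j=1}^n\sum_{i\in A_j}(s_{ij}-B\ell_{ij}).$$

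*Proof.* Fix a cycle of type $i$, from $\sigma$ to $\sigma'$. Let $Y'$ be the part of $Y^\pi$ raised by type $i$ in this cycle. Let $E'$ be the sum of $s_{ij}-B\ell_{ij}$ over the joint orders $j$ that belong to the cycle and have $i\in A_j$.

A demand that contributes to $Y'$ arrives in $[\sigma,\sigma')$ and is served by $\pi$ in that interval. So an unmarked cycle has $Y'=0$, and it also has $E'=0$.

In a marked cycle, let $r$ be the last time in $[\sigma,\sigma')$ at which $\pi$ orders $i$. Every demand contributing to $Y'$ has arrived by time $r$. Let $Z_i(r)$ be the surplus of $i$ at the first joint order strictly after $r$, or at $T+1$ if there is none. We claim that
$$Y'\le BK_i+Z_i(r)+E'.\tag{3.5}$$

*Case 1: the cycle ends with a simulation step $j$ that adds $i$.* Then $i\in A_j$, and
$$Y'\le W_i(\sigma_j)=K_i-\ell_{ij}\le BK_i-B\ell_{ij}.$$
This is the only loan to $i$ in the cycle, so $E'\ge-B\ell_{ij}$ and (3.5) follows.

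In the remaining cases there is no loan to $i$ in the cycle, so every term of $E'$ is nonnegative.

*Case 2: no joint order is issued in $(r,\sigma')$.* Then $Y'\le W_i(\sigma')\le\theta_i+Z_i(r)$.

*Case 3: some joint order is issued in $(r,\sigma')$.* Let $j$ be the last one. It does not contain $i$, so $i$ is unripe at $\sigma_j$ and $i\in A_j$. In particular, $i$ has had no solo order so far in the cycle. All demands contributing to $Y'$ are therefore pending at $\sigma_j$, and Lemma 3.3 gives $Y'\le\theta_i+s_{ij}$.

This proves (3.5). Sum it over all marked cycles. Each pair $(i,r)$ such that $\pi$ orders $i$ at time $r$ is used at most once. Moreover $\sum_iZ_i(r)\le BK_0$ for every $r$. Hence the terms $BK_i+Z_i(r)$ add up to at most $B\cdot\mathrm{order}(\pi)$. ∎

Combining (2.3), Lemmas 3.1 and 3.4, and (3.3), we get
$$\mathbb E[Y]\le B\,\mathbb E[\mathrm{cost}(\pi)]+\eta BK_0\,\mathbb E[n]\le B\,\mathbb E[\mathrm{cost}(\pi)]+\eta\,\mathbb E[Y].$$
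Therefore
$$\mathbb E[Y]\le\frac{B}{1-\eta}\,\mathbb E[\mathrm{cost}(\pi)].\tag{3.6}$$

**Theorem 3.1.** *Let the simulator have error at most $\eta<1$, and let $B=1$. Against both the oblivious and the adaptive adversary, the algorithm is*

1. *$\frac{3}{1-\eta}$-competitive if $m\ge2$ and $m\ge2K_0/K_i$ for every type with $K_i>0$;*
2. *$\frac{3+\varepsilon}{1-\eta}$-competitive if $m=2N/\varepsilon$, where $0<\varepsilon\le1$.*

*On deadline instances, 3 can be replaced by 2. Each order uses $m$ samples in expectation.*

*Proof.* There are no solo orders, so Lemma 3.2 gives $\mathbb E[\mathrm{ALG}]\le(3+\Lambda/K_0)\,\mathbb E[Y]$, with 2 in place of 3 for deadlines. In the first case $\Lambda=0$. In the second, $\Lambda\le\varepsilon K_0$ by (3.1). Now apply (3.6). ∎

**Theorem 3.2.** *Suppose that the simulator is exact and that each call adds $cK_0$ to the algorithm's cost, where $c\ge0$. Against the oblivious adversary there is an algorithm with ratio at most $8\max\{1,\min\{(cN)^{1/3},\sqrt N\}\}$.*

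*Proof.* Let $B=\max\{1,\min\{(cN)^{1/3},\sqrt N\}\}$ and $m=2N/B^2$. Then $Bm\ge2$, and $\Lambda\le BK_0$ by (3.1). By Lemma 3.2, orders and delay cost at most $6\,\mathbb E[Y]$ in expectation.

If $c\le\sqrt N$, then $B^3\ge cN$. By (3.3), the expected cost of the calls is
$$cK_0m\,\mathbb E[n]\le\frac{2cN}{B^3}\,\mathbb E[Y]\le2\,\mathbb E[Y],$$
and (3.6) gives the ratio $8B$.

If $c>\sqrt N$, then $B=\sqrt N$ and $m=2$, and we omit the simulation step. All loans are zero, so Lemmas 3.2 and 3.3 remain valid. A heavy type has $K_0\le BK_i$, and Case 3 of Lemma 3.4 gives $Y'\le\theta_i+K_0\le\frac32BK_i$. Thus $Y\le\frac32B\cdot\mathrm{cost}(\pi)$.

It remains to show that $\mathrm{ALG}\le5Y$ in this case. Without loans, joint order $j$ costs at most $K_0+\Lambda+2\sum_{i\in O_j}\theta_i\le2X_j$. So the joint orders cost at most $2Y$, the solo orders at most $2Y$, and the delay at most $Y$. The ratio is at most $\frac{15}2B$. This case recovers the $O(\sqrt N)$ bound of [9]. ∎

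## 4 Lower Bounds

In this section $K_0=1$ and all forecasts are exact. Each construction can run for arbitrarily long, so the additive constant $\alpha$ is irrelevant. Requiring all demands to be served at the end would cost the adversary one more order, and would not affect the bounds.

**Theorem 4.1.** *Let $k\ge2$ be an integer and let $N=k^3$. Against the adaptive adversary, no randomized algorithm has ratio less than $3/(1+4/k)$, even with unlimited calls to an exact simulator. For deadline instances the bound is $2/(1+4/k)$.*

*Proof.* Let $K_i=1/k$ for all $i$. A demand of every type arrives in period 1. Whenever the algorithm serves a demand, a *replacement* of the same type arrives in the next period. The algorithm thus starts every period with one pending demand of each type.

The forecast is always the same: one of these $N$ demands, chosen uniformly, will have increment $1/k^2$ in every later period, and all other existing demands will have increment $0$.

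A *round* starts in period 1, and after each period in which the algorithm orders. The type selected by the real scenario is *hot* in that round. If the algorithm has just served the selected demand, the adversary gives its replacement the increment $1/k$ throughout the round. All other replacements get $0$. In the first round, the demand of a uniformly chosen hot type has increment $1/k^2$.

Write $\mathrm{ALG}=n+I+D$, where $n$ is the number of orders, $I$ the item cost and $D$ the delay cost. Consider three adversaries that generate this input and differ only in their policies.

Policy $\pi_1$ never orders. In each period it pays at most $1+1/k$ times the increment of the algorithm's pending hot demand. That increment is at most $1/k$, and the algorithm pays it unless it orders. Hence
$$\mathrm{cost}(\pi_1)\le(1+1/k)(D+n/k).$$

Policy $\pi_2$ orders the hot type at the start of every round. It pays no delay, so
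$$\mathrm{cost}(\pi_2)\le(1+1/k)(n+1).$$

Policy $\pi_3$ looks, at the start of each round, at the set $Q$ of types for which it has pending demands. It orders $Q$ if $|Q|\ge k^2$ or if $Q$ contains the hot type. It also pays no delay. There are at most $N+kI$ demands in all. Its item cost is therefore at most $k^2+I$, and it places at most $k+I/k$ orders with $|Q|\ge k^2$. The set $Q$ is determined before the hot type is drawn, so a round with $|Q|<k^2$ causes an order with probability less than $1/k$. Hence
$$\mathbb E[\mathrm{cost}(\pi_3)]\le k^2+k+(1+1/k)\,\mathbb E[I]+(\mathbb E[n]+1)/k.$$

The three expected costs sum to at most $(1+4/k)\,\mathbb E[\mathrm{ALG}]+k^2+k+2$. Since $\mathrm{ALG}\ge T/k^2$, the first claim follows as $T\to\infty$.

For deadlines, replace both positive increments by $\infty$. The algorithm must then order in every period. The bounds for $\pi_2$ and $\pi_3$ are unchanged, and we average over these two policies. ∎

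The remaining bounds use an oblivious adversary and a common construction, which builds on the nonclairvoyant lower bound [1, 9]. Let $R,M$ be positive integers with $N\ge9RM$, and let $K_i=1/M$ for all $i$. The input consists of independent *blocks* of $R$ periods. A demand of every type arrives at the start of each block.

Each block has a uniformly random *hidden set* $S$ of $M$ types, and independent uniform draws $h_1,\dots,h_R$ from $S$. In the $t$th period of the block, the block's demand of type $h_t$ has increment $\infty$. All other increments are $0$. Ordering $S$ at the start of the block costs 2 and meets all its deadlines.

**Lemma 4.1.** *Suppose that, as long as the algorithm has spent at most $R$ in a block, all its information about $S$ comes from at most $M/8$ independent uniform draws from $S$, counting $h_1,\dots,h_R$. Then its expected cost in the block is at least $R/4$.*

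*Proof.* Halt the algorithm just before any action that would raise its cost in the block above $R$. Let $L_t$ be the set of types it has ordered in the block before the $t$th period. Let $Q_t$ be the set of types drawn before that period. Then $|L_t|\le RM$ and $|Q_t|\le M/8$.

All $M$-sets containing $Q_t$ give these draws the same likelihood. Conditionally on the draws and the algorithm's coins, $S$ is therefore uniform among such sets. It follows that
$$\Pr[h_t\in L_t]\le\frac{M/8}{M}+\frac{RM}{N-M}\le\frac14.$$
By Markov's inequality, with probability at least $1/2$ there are at least $R/2$ periods with $h_t\notin L_t$. In that event, either the algorithm was halted, so that its true cost exceeds $R$, or it had to order in each of those periods. ∎

Suppose that the filtration reveals only the draws $h_t$. An exact simulator then tells the algorithm nothing that it could not sample by itself from those draws. Taking $M=8R$ and $N=72R^2$ gives the $\Omega(\sqrt N)$ gap to the hindsight optimum mentioned in the introduction. From now on the hidden sets are $\mathcal F_1$-measurable, so that $\pi$ may use them.

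**Theorem 4.2.** *If each call to an exact simulator costs $cK_0$, every randomized algorithm has ratio $\Omega(1+\min\{(cN)^{1/3},\sqrt N\})$ against the oblivious adversary, for some choice of item costs.*

*Proof.* Let $R=\lfloor\min\{(cN/162)^{1/3},(N/162)^{1/2}\}\rfloor$. No ratio is below 1, so we may assume $R\ge1$. Put $q=R+R^2/c$ and $M=\lceil8q\rceil\le9q$. Then $9RM\le81(R^2+R^3/c)\le N$.

An algorithm that spends at most $R$ makes at most $R/c$ calls. Each scenario is a function of at most $R$ fresh draws from $S$. The algorithm thus sees at most $q\le M/8$ draws, and Lemma 4.1 applies. It pays at least $R/4$ per block in expectation, while $\pi$ pays 2. ∎

Suppose that a $\rho$-competitive algorithm uses at most $k\ge1$ free samples per order in expectation. It remains $2\rho$-competitive when $c=1/k$, so $\rho=\Omega((N/k)^{1/3})$. The linear dependence on $N$ in Theorem 3.1 is therefore necessary.

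**Theorem 4.3.** *Suppose that, instead of a simulator, the algorithm receives in each period the exact conditional distribution of the future increments of each type separately. Then every randomized algorithm has ratio $\Omega(N^{1/3})$ against the oblivious adversary, for some choice of item costs.*

*Proof.* Let $M=8R^2$. By leaving types unused, we may assume $N=9RM=72R^3$. Modify the block as follows. In each period, independently with probability $1/M$, a *shock* gives increment $\infty$ to all the block's demands with types outside $S$.

For every type, inside or outside $S$, the remaining increments in the block are now independent, and each is infinite with probability $1/M$. The distributions given to the algorithm thus reveal nothing about $S$.

With probability at least $1-R/M\ge7/8$ the block has no shock. This event is independent of $S$ and of the draws. Conditionally on it, Lemma 4.1 applies, since $R\le M/8$. So the algorithm's expected cost per block is at least $7R/32$.

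Let $\pi$ order $S$ at the start of the block, and all other types at the first shock. Its expected cost per block is at most
$$2+\frac RM\Big(1+\frac NM\Big)=2+\frac{1+9R}{8R}<\frac72.$$
The ratio is therefore at least $R/16$. ∎
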